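# A Tight Round–Load Tradeoff for Linear Dispute Protocols in Data Availability Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data availability committee stores erasure-coded data on $N$ staked nodes, any $k$ of which can answer a query. Tas and Boneh gave a slashing contract for such committees that is optimal against bribery in their model, but it makes every node post on chain in every dispute. We determine how far this on-chain load can be reduced by protocols that post linear combinations of Reed–Solomon shares, never slash an honest node, and slash $\Omega(N)$ nodes when a query fails. Off-chain communication and control messages are not counted. For codes of constant rate whose evaluation points form a geometric progression or are consecutive integers, the optimal worst-case number of field elements posted by honest nodes in $T\ge3$ rounds is
$$\Theta\!\left(\frac{N}{T\ln(1+\sqrt N/T)}\right).$$
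Thus $\Theta(\sqrt N)$ elements are necessary and sufficient, and reaching this load takes $\Omega(\sqrt N)$ rounds. If each node is charged the fee it would pay under the Tas–Boneh contract, our protocol keeps that contract's resistance to bribery. We also solve the non-convex program that Tas and Boneh left open for risk-averse nodes.

## 1 Introduction

Many rollups keep their data off chain with a data availability committee (DAC). To save storage, the data is erasure coded, so that any $k$ of the $N$ nodes can answer a query [2]. A refusal to answer over the network cannot be proved to a third party. Tas and Boneh [1] therefore let the client post its query to a contract. Each node must then post its share of the answer, called a *clue*. If fewer than $k$ clues appear, the silent nodes lose their stake.

Two properties of this contract make bribery expensive:

- A node that follows the protocol is never slashed, whatever the other nodes do.
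- If the query fails, at least $N-k+1$ nodes are slashed.

We call a protocol with these properties *accountable*.

**The cost of a dispute.** The contract of [1] is optimal in failure probability and in the size of its punishments, but it is costly to run. With the parameters evaluated there, one dispute takes 300,000 posts and 6,780 ETH in fees. The same paper notes that colluding nodes could lower the count to $k$, which is still linear in $N$ at constant rate.

Nodes can do better by pooling their clues off chain. If the honest nodes hold $k$ clues, they can simply post the answer. The hard case is when they hold fewer, because the other nodes are corrupted or bribed and ignore them. The contract then sees several groups of nodes, each claiming that the others will not talk to it. We ask how many field elements the honest nodes can be forced to post, and call this number the *load*.

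We study *linear* protocols, in which each posted field element is a verifiable linear combination of clues. They may use randomness, arbitrary control messages, and unlimited off-chain communication. Let
$$\Lambda(N,T)=\frac{N}{T\ln(1+\sqrt N/T)}.$$

**Theorem (Informal).** *Consider a constant-rate Reed–Solomon code whose evaluation points form a geometric progression or are consecutive integers. The optimal load of a linear accountable protocol with $T\ge3$ on-chain rounds is $\Theta(\Lambda(N,T))$.*

The load is $\Theta(N/(T\log N))$ for $T\le N^{0.49}$ and $\Theta(\sqrt N)$ for all $T\ge\sqrt N$. The protocol is deterministic and works for any evaluation points. The lower bound holds even if a failure need only slash a small constant fraction of the nodes.

**The protocol and the lower bound.** Nodes that share their clues register as a group. Members of small groups post their own clues, while a large group posts only its part of a Lagrange interpolation. If a group defaults, the coefficients change and the others must post again. There are few large groups, so this happens few times. To save rounds, groups answer for several interpolation sets at once.

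For the lower bound, the adversary splits the committee into blocks of consecutive evaluation points, and silences a block whenever the answer is close to being determined. The split turns the dual code into a folded Reed–Solomon code. The subspace design property of such codes shows that little of the work spent on one recovery attempt can be reused in another.

**Earlier work.** Mouallem et al. [3] trade latency against on-chain cost in bribery-resistant alerting, and Bahrani et al. [4] minimize the cost of procuring a proof from partly Byzantine suppliers. In both settings a single response suffices, which corresponds to $k=1$. Marsh and Ranchal-Pedrosa [5] find optimal bounties for tasks that need a threshold number of publicly committed shares. We know of no earlier accountable protocol with sublinear load at constant rate.

Low-bandwidth recovery from coded shares is well studied [6,7,8], including when nodes in a rack pool their shares [9]. Those schemes use helpers that answer once selected, whereas our adversary chooses the groups and withdraws them during the protocol. We use the view of linear recovery through dual codewords from [6]. Restarting without the defaulters is familiar from player elimination [10] and ROAST [11]. Our Lemma 2 is a sliding-window form of the Wronskian argument of Guruswami and Kopparty [12], and shrinking a subspace one coordinate at a time is a technique from list decoding [13].

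**Evaluation.** For $N=300{,}000$ and $k=100{,}000$, our protocol has load at most 448 and takes at most 450 rounds. For the evaluation points above, every linear accountable protocol has load above 74. Our analysis of bribery also closes a gap of up to a factor of four in the bribe estimates of [1] for risk-averse nodes.

## 2 Model

**Notation.** Let $[N]=\{1,\dots,N\}$ and $2\le k<N$. Fix distinct points $\alpha_0,\alpha_1,\dots,\alpha_N$ in a finite field $\mathbb F$. The data is a polynomial $P$ of degree less than $k$. Node $i$ holds the clue $c_i=P(\alpha_i)$, and the answer to the query is $P(\alpha_0)$.

The points are *standard* if either

- $\alpha_i=\gamma^i$ for all $i\in[N]$, where $\gamma$ has multiplicative order at least $N$; or
- $\alpha_i=i$ for all $i\in[N]$, and $\mathbb F$ has characteristic at least $N$.

This covers roots of unity and the usual form of Shamir sharing.

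**Environment and the Adversary.** We start at the moment the query reaches the contract. A protocol consists of a contract and a prescribed strategy for each node, and all of them may be randomized. It runs for at most $T$ rounds. In each round the nodes submit messages, which are then published on chain. Before each round, they may communicate off chain for any number of synchronous steps. Signatures are ideal. At the end, the contract *slashes* a set of nodes by confiscating their stake.

An arbitrary set $H\subseteq[N]$ of *honest* nodes follows the protocol. The adversary controls the rest, whether by corruption or by bribery. It sees the honest submissions of a round before choosing its own.

**Actions.** An *aggregate* is a linear functional $\ell$ on the polynomials of degree less than $k$, together with the value $\ell(P)$. Clues and the answer are aggregates. As [1] does for clues, we assume that aggregates can be verified, for instance through succinct proofs. Invalid ones are ignored. All other messages are *control messages*. Identical submissions are recorded once.

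A protocol is *linear* if the following two conditions hold.

1. An honest node sends or submits only aggregates that are linear combinations of its own clue and the aggregates it has seen.
2. The query counts as *answered* exactly when the functional $P\mapsto P(\alpha_0)$ is in the span of the functionals on chain.

**Payoffs and the Game.** Section 4.4 uses the bribery game of [1]. Each node starts with a stake $p_s$ and $p_w<p_s$ further coins. Posting an aggregate costs $p_w$, and nodes can agree by signature to share this fee equally. Control messages are free.

The adversary corrupts $f\le N-k$ nodes. It offers the other, rational, nodes fixed bribes $b_i\ge0$ with $\sum_i b_i\le p_0$. A node that accepts is bound to follow the adversary's possibly randomized instructions. A node with final wealth $x\ge0$ has utility $x^\nu$, where $\nu\in(0,1]$.

## 3 The Protocol

| Parameter | Explanation |
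|---|---|
| $\theta$ | A group is *large* if it has more than $\theta$ members |
| $L$ | Maximum number of interpolation sets tried in one round |
| $\phi\in[0,p_w]$ | Minimum charge per node, used only in Section 4.4 |

The protocol uses Dolev–Strong broadcast [14] off chain. For any number of faults, this gives all honest nodes the same output within $N$ synchronous steps, and the output is the sender's message if the sender is honest. The contract stops without slashing as soon as the query is answered.

**Round 1: registration.** Every node broadcasts its clue. Let $K$ be the set of nodes whose broadcast clue is valid. Every node then broadcasts a signature on $K$, and submits $K$ with the valid signatures of its members. If $|K|\ge k$, it also submits the answer.

For each submitted set $K'$, the contract forms a *group*. It consists of the nodes of $K'$ whose signature on $K'$, and on no other set, is on chain. The groups are disjoint. By signing, a node agrees to share the fees for its group's answer or partial sums.

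**Round 2: individual clues.** Every node outside the large groups posts its own clue. Let $O$ be the set of such nodes whose clues are now on chain. All large groups are marked *live*.

A set $J$ of live groups is *sufficient* if $O$ and the groups in $J$ together have at least $k$ nodes. The *slack* is
$$z=|O|+\sum_{G\text{ live}}|G|-k.$$

**Later rounds: partial sums.** The contract computes a list of at most $L$ sufficient sets, as described below. For each listed $J$, let $I_J$ be the first $k$ nodes in $O$ and the groups of $J$. Lagrange interpolation gives $P(\alpha_0)=\sum_{i\in I_J}\lambda_i^Jc_i$. Each group $G\in J$ must post
$$\sum_{i\in I_J\cap G}\lambda_i^Jc_i .$$
A group that misses one of its sums is no longer live.

**Slashing.** Suppose that after round 2 or a later round, the query is unanswered and $z<0$. The contract then slashes every node outside $O$ and the live groups, and stops. Whenever it stops, it also fines each unslashed node whose fees were below $\phi$ by the difference.

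The list comes from the following lemma, proved in Appendix A.

**Lemma 1.** *Let $z\ge1$, and let $u\ge1$ be an integer. There is a list of at most $(5eN/z)^u$ sufficient sets with the following property. Every set of live groups with at most $\min(z,u\theta)$ nodes in total is disjoint from some listed set.*

The contract applies the lemma with $u=\lfloor \ln L/\ln(5eN/z)\rfloor$. If $z=0$ or $u=0$, its list has one entry, the set of all live groups.

## 4 Analysis

Section 4.1 defines the properties of interest and states the main theorem. Sections 4.2 and 4.3 give the upper and lower bounds, and Section 4.4 analyzes bribery.

### 4.1 Protocol Properties

**Definition 1.** A protocol is *$m$-accountable* if, for every $H$ and every adversary, the following hold with probability one:

- *Safety.* No node of $H$ is slashed.
- *Deterrence.* If the query is unanswered at the end, at least $m$ nodes are slashed.

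**Definition 2.** The *load* of a protocol is the maximum, over $H$ and the adversary, of the expected number of distinct aggregates that the nodes of $H$ submit to the contract.

The contract of [1] is a one-round, $(N-k+1)$-accountable linear protocol with load $N$. No linear protocol has a larger $m$, as the case of $k-1$ honest nodes and a silent adversary shows. We do not count the adversary's posts, since it can always buy block space at its own expense.

**Theorem 1.** *Fix $c>0$ and let $N$ be sufficiently large. Suppose the points are standard, $k\ge cN$, and $cN\le m\le N-k+1$. For every $T\ge3$, the smallest load of a $T$-round, $m$-accountable linear protocol is $\Theta(\Lambda(N,T))$. The implied constants depend only on $c$.*

Since $\Lambda(N,T)\ge\sqrt N$, Theorem 1 follows from Theorems 2 and 4 below.

### 4.2 Analysis of the Protocol

**Theorem 2.** *For any evaluation points, the protocol of Section 3 is linear and $(N-k+1)$-accountable.*

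1. *With $L=1$ and $\theta=\sqrt{N-k}$, it has load at most $\lceil\sqrt{N-k}\,\rceil$ and takes at most $\lceil\sqrt{N-k}\,\rceil+2$ rounds.*
2. *For $T\ge3$, with $L=1+\lceil\sqrt N/(T-2)\rceil$ and $\theta=8\Lambda(N,T-2)$, it has load at most $24\Lambda(N,T)$ and takes at most $T$ rounds.*

*In both cases, no honest node pays more than $p_w$.*

The proof is in Appendix A. To spoil every listed set, the adversary must give up about $u\theta$ units of slack. The value of $u$ falls as the slack shrinks, and a concave potential shows that this costs only a constant factor in the number of rounds.

*Remark 1.* With more rounds, the load in part 1 can adapt to the number $h$ of honest nodes. Ask the live groups one at a time, from smallest to largest, and restart at the first default. The honest group then posts again only after a group of size at least $h$ defaults. The honest nodes therefore submit at most $1+(N-k)/h$ aggregates, which is constant when a constant fraction of the nodes is honest.

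### 4.3 Lower Bounds

The proofs for this section are in Appendix B. The first bound holds for any number of rounds.

**Theorem 3.** *Suppose the points are standard. For $g\in[N]$, let $d=\lceil m/g\rceil$. Every $m$-accountable linear protocol has load at least*
$$\frac{d\,(k-d+1)}{(g+d-1)\,\lceil N/g\rceil}.$$

For $k,m=\Omega(N)$ and $g=\lceil\sqrt m\,\rceil$, the bound is $(1-o(1))\frac{k}{2N}\sqrt m$. Part 1 of Theorem 2 is thus optimal up to a factor of about $2N/k$. The adversary in the proof silences a block just before its submission would complete the answer.

**Theorem 4.** *Suppose the points are standard, and let $R=k/N$ and $\mu=m/N$. Every $T$-round, $m$-accountable linear protocol has load at least*
$$\frac{R}{15}\left\lfloor\frac{R\mu}{60}\,\Lambda(N,T)\right\rfloor .$$
*Half of this bound holds if safety and deterrence may each fail with probability $\mu/6$.*

Here it is not enough to react at the last moment. A protocol could bring many recoveries close to completion and finish them in one round, forcing the adversary to silence a separate block for each. Our adversary instead removes every small subspace of recoveries that is nearly complete. This guarantees that a new such subspace of dimension $d$ can be removed by silencing only $O(\log(1+d))$ blocks at constant rate.

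*Remark 2.* For $T=1$ and $m=N-k+1$, every linear protocol has load at least $\min(k-1,N-k+1)$, for any evaluation points. At constant rate, the linear load of [1] is therefore unavoidable in one round.

### 4.4 Analysis of the Bribery Game

Let $m_f=N-f-k+1$, and define
$$Q_\nu(b)=\frac{(p_s+b)^\nu-p_s^\nu}{(p_s+b)^\nu-(p_w+b)^\nu}.$$
For $p_0<m_f(p_s-p_w)$, Tas and Boneh [1, Appendix C] identify the failure probability $q^*_{p_0,\nu}$ of their optimal contract with the value of the program
$$\max\sum_S x_S\quad\text{subject to}\quad\sum_{S\ni i}x_S\le Q_\nu(b_i)\ \ \forall i,\qquad\sum_i b_i\le p_0. \tag{1}$$
Here $S$ ranges over the $m_f$-element sets of rational nodes, $x_S\in[0,1]$, and $b_i\ge0$. For $\nu<1$ the program is not convex, and they give only upper and lower bounds on its value.

**Theorem 5.** *Let $p_0<m_f(p_s-p_w)$. Then $q^*_{p_0,\nu}=Q_\nu(p_0/m_f)$ for every $\nu\in(0,1]$. Moreover, in every Nash equilibrium of the bribery game, the failure probability $q$ of the protocol of Section 3 satisfies the following.*

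1. *If $\phi=p_w$, then $q\le q^*_{p_0,\nu}$.*
2. *If $\nu=1$, then for every $\phi\in[0,p_w]$,*
$$q\le\frac{p_0+(N-f)(p_w-\phi)}{m_f\,(p_s-\phi)}.$$

The proof is in Appendix C. With $\phi=p_w$, the protocol saves block space but charges each node what it would have paid in [1]. A smaller $\phi$ passes the savings to the nodes and weakens the bound slightly.

*Remark 3.* Without bribes, and with $\phi\ge p_w/(N-f)$, following the protocol is a Nash equilibrium. The rational nodes post the answer in round 1. Each of them pays $\phi$, the least that any strategy can cost.

## 5 Evaluation

We use the parameters of [1]: $N=300{,}000$, $k=f=100{,}000$, $p_s=32$ ETH and $p_w=0.0226$ ETH. The last row of the table applies Theorem 3 with standard points, $m=N-k+1$ and $g=448$.

| Protocol | Rounds | Load | Load $\times\,p_w$ |
|---|---|---|---|
| Contract of [1] | 1 | 300,000 | 6,780 ETH |
| Any one-round linear protocol | 1 | at least 99,999 | at least 2,259 ETH |
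| Theorem 2, part 1 | at most 450 | at most 448 | at most 10.2 ETH |
| Any linear protocol | any | above 74 | above 1.6 ETH |

The table omits control messages. With a multi-signature, the honest nodes' registration consists of two $N$-bit maps, 75 kB in total, and one signature. For risk-neutral nodes, setting $\phi=0$ adds less than $0.15$ percentage points to the failure bound of [1].

For risk-averse nodes, Table 2 of [1] gives a range for the bribe that causes failure with probability $0.1\%$. For $\nu=0.1$, the range runs from 3,197.9 to 13,257.7 ETH. By Theorem 5, the upper end of each range is the exact value.

## 6 Discussion and Future Work

**Linearity.** The lower bounds treat field elements as indivisible. They do not cover protocols that post parts of a field element or nonlinear functions of clues. Subfield techniques reduce bandwidth in other settings [6,7], and extending the tradeoff to them is open.

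**Other codes.** Standard points are needed only in Lemma 2. We do not know whether some other choice of points, or another MDS code, admits a linear protocol with load $o(\sqrt N)$.

**Control messages.** Our protocol still posts $\Theta(N)$ bits of membership data, so its saving in bits is a factor of $O(\log|\mathbb F|)$. For deterministic protocols with $m=N-k+1$ at constant rate, this data is necessary. If $|H|=k-1$ and the other nodes are silent, the contract must slash exactly the complement of $H$. The chain must then distinguish $\binom N{k-1}$ possibilities.

**Latency.** We count only on-chain rounds, and off-chain broadcast against a dishonest majority is slow. It would be useful to reach the same load with few off-chain steps. The case $T=2$ is also open: at constant rate and with standard points, its optimal load is between $\Omega(N/\log N)$ and $O(N)$.

## A Proofs of Lemma 1 and Theorem 2

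*Proof of Lemma 1.* The size of a set of groups is its number of nodes. Start with each live group as its own *bundle*. While two bundles have size at most $z/(4u)$, merge them. At the end, at most one bundle is this small, so the number of bundles is
$$b\le 4uN/z+1\le5uN/z.$$
Every bundle is either a single group or has size at most $z/(2u)$.

For each union of at most $u$ bundles that has size at most $z$, list its complement among the live groups. Every listed set is sufficient. With $x=z/(5N)\le1$, the length of the list is at most
$$\sum_{i\le u}\binom bi\le x^{-u}(1+x)^b\le x^{-u}e^{xb}\le(5eN/z)^u .$$

Let $D$ be a set of live groups of size at most $\min(z,u\theta)$. It has at most $u$ groups, so it meets at most $u$ bundles. If no merge occurred, the union of these bundles is $D$. If a merge occurred, then $\theta<z/(4u)$, and the union has size at most $u\theta+u\cdot z/(2u)<z$. In both cases its complement is listed and is disjoint from $D$. ∎

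*Proof of Theorem 2.* The honest nodes agree on a set $K\supseteq H$, and each of them holds all clues of $K$. They sign only $K$, so they lie in one group $G^*\subseteq K$. There are three cases.

- If $|K|\ge k$, they answer the query with one aggregate.
- Otherwise, if $G^*$ is not large, they submit at most $|H|\le\theta$ clues and belong to $O$.
- Otherwise, they can compute every sum requested from $G^*$, so $G^*$ stays live.

Every honest submission is a linear combination of known clues, and no honest node is slashed. When the contract slashes, it spares fewer than $k$ nodes. The protocol is therefore linear and $(N-k+1)$-accountable.

Call a round of partial sums *wasted* if the protocol continues after it. If some listed set loses none of its groups, its partial sums and the clues of $O$ determine the answer. So the groups removed in a wasted round meet every listed set. Their total size $\delta$ satisfies $\theta<\delta\le z$, where $z$ is the slack at the start of the round.

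*Part 1.* The initial slack is at most $N-k=\theta^2$, so fewer than $\theta$ rounds are wasted. Hence there are at most $\lceil\theta\rceil$ rounds of partial sums, and $G^*$ posts one aggregate in each.

*Part 2.* By Lemma 1, a wasted round has
$$\delta>\theta\max(1,u)\ge\frac{\theta\ln L}{2\ln(5eN/z)} .$$
Let $\Phi(z)=z\ln(5e^2N/z)$ and $\Phi(0)=0$. On $[0,N]$ this function is increasing and concave, with $\Phi'(z)=\ln(5eN/z)$ and $\Phi(N)<4N$. A wasted round lowers it by at least
$$\delta\,\Phi'(z)>\tfrac12\theta\ln L .$$
So fewer than $8N/(\theta\ln L)\le T-2$ rounds are wasted. The number $r$ of rounds of partial sums is thus at most $T-2$.

Since $\theta\ge8\sqrt N$, we also have $r\le1+N/\theta\le1+\sqrt N/8$. The number of aggregates posted by a large group is at most
$$rL\le\frac{r\sqrt N}{T-2}+2r\le\sqrt N+2+\frac{\sqrt N}4\le\theta .$$
Finally, $\theta=8\Lambda(N,T-2)\le24\Lambda(N,T)$, because $T\le3(T-2)$.

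In both parts, a large group posts at most $\lceil\theta\rceil$ aggregates and has at least that many members. Each member's share is at most $p_w$. Every other honest node pays for at most one aggregate, and $\phi\le p_w$. ∎

## B Proofs of Theorems 3 and 4, and Remark 2

### B.1 Recovery vectors

For $w\in\mathbb F^N$, write $\ell_w(P)=\sum_iw_iP(\alpha_i)$. Let $E$ be the space of all $w$ for which $\ell_w$ is a multiple, possibly zero, of $P\mapsto P(\alpha_0)$. The dual of the Reed–Solomon code on $\alpha_0,\dots,\alpha_N$ is a generalized Reed–Solomon code of dimension $N-k+1$. Hence there are nonzero constants $v_i$ such that
$$E=\{(v_iF(\alpha_i))_{i\in[N]}:\deg F\le N-k\}.$$

Split $[N]$ into $t=\lceil N/g\rceil$ *blocks* $B_1,\dots,B_t$, each an interval of at most $g$ nodes. We write $w|_j$ and $W|_j$ for the restriction of a vector or a subspace to $B_j$.

**Lemma 2.** *For standard points, every subspace $W\subseteq E$ of dimension $d\ge1$ satisfies*
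$$\sum_j\dim W|_j\ \ge\ \frac{d(k-d+1)}{g+d-1}.$$

*Proof.* View $W$ as a space of polynomials $F$. Choose a basis of monic polynomials $F_1,\dots,F_d$ with distinct degrees $s_1,\dots,s_d\le N-k$. Let $A(X)$ be the $d\times d$ matrix with rows $a\in[d]$ and columns $0\le b<d$. Its entries are $F_a(\gamma^bX)$ in the geometric case and $F_a(X+b)$ in the integer case.

We claim that $\det A\ne0$. In the geometric case, the coefficient of $X^{\sum s_a}$ is the Vandermonde determinant of the distinct elements $\gamma^{s_a}$. In the integer case, column operations replace $F_a(X+b)$ by the $b$-th forward difference of $F_a$. The coefficient of $X^{\sum s_a-\binom d2}$ is then
$$\det\big[s_a(s_a-1)\cdots(s_a-b+1)\big]=\prod_{a<a'}(s_{a'}-s_a)\ne0 .$$

For $1\le i\le N-d+1$, let $r_i$ be the dimension of the restriction of $W$ to the window $\{i,\dots,i+d-1\}$. This is the rank of $A(\alpha_i)$. After an invertible constant row transformation, $d-r_i$ rows of $A$ are divisible by $X-\alpha_i$. Since $\deg\det A\le d(N-k)$, we get $\sum_i(d-r_i)\le d(N-k)$, that is,
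$$\sum_ir_i\ge d(k-d+1).$$
Each $r_i$ is at most the sum of $\dim W|_j$ over the blocks that meet its window. Each block meets at most $g+d-1$ windows, and the lemma follows. ∎

### B.2 The split experiment

In the *split experiment*, all nodes follow the protocol, but off-chain messages between different blocks are lost. In each round, the blocks that are still running *prepare* their submissions. A *scheduler* sees these submissions and the chain, and may *crash* some blocks. A crashed block's submissions for that round are discarded, and it does nothing afterwards.

Let $M_j$ be the number of distinct aggregates prepared by block $j$, including discarded ones. Let $M=\sum_jM_j$.

**Lemma 3.** *Consider an $m$-accountable protocol, any partition into $t$ blocks, and any scheduler. The load is at least $\mathbb E[M]/t$. With probability one, if the query is unanswered at the end, the crashed blocks contain at least $m$ nodes.*

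*Proof.* Take $H=B_j$. The adversary sends nothing to $H$ off chain, and simulates the other blocks and the scheduler. It can do so because it sees the submissions of $H$ first. If the scheduler decides to crash $B_j$, the adversary falls silent.

Up to that decision, this execution is identical to the experiment. Hence $H$ submits at least $M_j$ aggregates, and averaging over $j$ gives the first claim. By safety, no node is slashed in a block that never crashes. The experiment is also an execution with $H=\emptyset$, so deterrence gives the second claim. ∎

We next track what the posted aggregates determine. By linearity, a functional prepared by block $j$ equals $\ell_w$ for some $w$ supported on $B_j$, plus a combination of functionals posted in earlier rounds. When the functional is first prepared, choose such a $w$ by a fixed rule. Let $Y_j^\tau\subseteq\mathbb F^{B_j}$ be the span of the vectors chosen in rounds up to $\tau$. Then $Y_j^0=0$ and $\dim Y_j^\tau\le M_j$.

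The *surviving space* starts as $E$. Crashing block $j$ in round $\tau$ restricts it to the vectors $w$ with $w|_j\in Y_j^{\tau-1}$. Let $E_\tau$ be the surviving space after round $\tau$, with $E_0=E$. For $W\subseteq E$, define
$$\rho_\tau(W)=\sum_j\dim\big((W|_j+Y_j^\tau)/Y_j^\tau\big).$$
This is nonincreasing in $\tau$, and $\rho_\tau(W+W')\le\rho_\tau(W)+\rho_\tau(W')$.

**Lemma 4.** *If the query is answered after round $\tau$, then $E_\tau$ contains a one-dimensional subspace $W$ with $\rho_\tau(W)=0$.*

*Proof.* Let $V_j=Y_j^\tau$ if block $j$ has not crashed, and $V_j=Y_j^{\sigma-1}$ if it crashed in round $\sigma\le\tau$. By induction on the rounds, every posted functional is $\ell_w$ for some $w\in\bigoplus_jV_j$. So $P\mapsto P(\alpha_0)$ has this form too. The corresponding $w$ is nonzero, lies in $E_\tau$, and spans the required subspace. ∎

### B.3 Any number of rounds

*Proof of Theorem 3.* In round $\tau$, the scheduler repeats the following step as long as it can. It finds a nonzero surviving vector $w$ with $w|_j\in Y_j^\tau$ for all $j$. It records $w$, and crashes a block $j$ with $w|_j\notin Y_j^{\tau-1}$.

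Such a block exists. For $\tau=1$ this is because $w\ne0$. For $\tau>1$, the vector $w$ would otherwise have qualified at the end of round $\tau-1$. The block has not already crashed, because $w$ survives.

Each recorded vector leaves the surviving space, which contains all later recorded vectors. So the recorded vectors are linearly independent. By Lemma 4 the query is never answered, and by Lemma 3 at least $d=\lceil m/g\rceil$ blocks crash.

The first $d$ recorded vectors span a space $W$ with $W|_j\subseteq Y_j^T$ for all $j$. Lemma 2 gives
$$M\ge\sum_j\dim W|_j\ge\frac{d(k-d+1)}{g+d-1},$$
and Lemma 3 completes the proof. ∎

*Proof of Remark 2.* Partition the nodes into one block $B$ of size $k-1$ and singletons. For $j\notin B$, consider the scheduler that crashes everything except $B$ and $j$. Only $N-k$ nodes crash, so the query is answered by Lemma 3.

The $k$ remaining clue functionals are independent. So the span of the vectors prepared by $B$ contains the restriction to $B$ of the Lagrange coefficients of $B\cup\{j\}$. This vector is
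$$\left(\kappa_i\,\frac{\alpha_0-\alpha_j}{\alpha_i-\alpha_j}\right)_{i\in B},$$
where $\kappa_i\ne0$ does not depend on $j$. What $B$ prepares does not depend on $j$ either. These $N-k+1$ vectors form a scaled Cauchy matrix, whose rank is $\min(k-1,N-k+1)$. Taking $H=B$ gives the bound. ∎

### B.4 A bounded number of rounds

*Proof of Theorem 4.* Write $\Lambda=\Lambda(N,T)$ and set
$$g=\lfloor R\mu\Lambda/60\rfloor,\qquad \eta=\frac{k}{12g},\qquad\beta=\frac R{15}.$$
We may assume $g\ge1$. We pad executions that stop early with empty rounds.

Since $(1+\sqrt N/T)^T\ge2$, we have $\Lambda\le N/\ln2$, and so $g\le k/4$. It follows that $t\le5N/(4g)$ and $\eta/t\ge\beta$. Lemma 2 gives
$$\rho_0(W)\ge2\eta\dim W\qquad\text{whenever }\dim W\le2g. \tag{2}$$

Call $W\subseteq E$ *$\tau$-weak* if $\dim W\le g$ and $\rho_\tau(W)\le\eta\dim W$. A weak space stays weak in later rounds. By (2), no nonzero space is $0$-weak. Call round $\tau$ *cheap* if rounds $1,\dots,\tau$ contribute at most $k/12=\eta g$ to $M$.

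**Claim.** *If round $\tau$ is cheap, and $W,W'$ are $\tau$-weak with $W\cap W'=0$, then $W+W'$ is $\tau$-weak.*

Indeed, let $d=\dim(W+W')\le2g$. By subadditivity and (2),
$$\eta d\ \ge\ \rho_\tau(W+W')\ \ge\ \rho_0(W+W')-\sum_j\dim Y_j^\tau\ \ge\ 2\eta d-\eta g .$$
Hence $d\le g$, which proves the claim.

*The scheduler.* It acts only in cheap rounds, and maintains the invariant that $E_\tau$ has no nonzero $\tau$-weak subspace. The invariant holds for $\tau=0$.

In a cheap round $\tau$, the scheduler picks a $\tau$-weak subspace $W_\tau\subseteq E_{\tau-1}$ of maximum dimension $d_\tau$. Let $W$ be the intersection of $W_\tau$ with the current surviving space. If $W\ne0$, the invariant for round $\tau-1$ gives $\rho_{\tau-1}(W)>\eta\dim W$. So for some $j$, the map
$$W\to\mathbb F^{B_j}/Y_j^{\tau-1}$$
has rank greater than $\beta\dim W$. Block $j$ has not crashed, since this map is zero for crashed blocks. The scheduler crashes it, which replaces $W$ by the kernel of the map. It repeats this until $W=0$.

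If this takes $n_\tau\ge1$ crashes, then $1\le d_\tau(1-\beta)^{n_\tau-1}$, and so $n_\tau\le1+\beta^{-1}\ln d_\tau$. Since $\beta\le\ln2$, in all cases
$$n_\tau\le\beta^{-1}\ln(1+2d_\tau). \tag{3}$$

Now $W_\tau\cap E_\tau=0$. If $E_\tau$ had a nonzero $\tau$-weak subspace $W'$, the claim would make $W_\tau+W'$ a larger $\tau$-weak subspace of $E_{\tau-1}$. The invariant is therefore restored.

*Counting crashes.* Suppose $M\le k/12$, so that all rounds are cheap. By the invariant and Lemma 4, the query is unanswered.

For each $\tau$, the space $W_{\tau+1}+\dots+W_T$ lies in $E_\tau$, and so it meets $W_\tau$ trivially. All the $W_\tau$ are $T$-weak. Applying the claim repeatedly, from the last space to the first, shows that their sum is direct and $T$-weak. Thus $\sum_\tau d_\tau\le g$.

By (3) and concavity, the crashed blocks contain at most
$$g\,\beta^{-1}\,T\ln(1+2g/T)$$
nodes. Put $x=\sqrt N/T$. Using $\ln(1+x)\ge x/(1+x)$, we get
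$$\frac{2g}T\le\frac\Lambda T=\frac{x^2}{\ln(1+x)}\le x(1+x),$$
and hence $\ln(1+2g/T)\le2\ln(1+x)$. The number of crashed nodes is then at most
$$\frac{R\mu\Lambda}{60}\cdot\frac{15}{R}\cdot2T\ln(1+x)=\frac m2 .$$
By Lemma 3, this event has probability zero. So $M>k/12$ with probability one, and the load is at least $k/(12t)\ge Rg/15$.

*Protocols with error.* Suppose safety and deterrence each fail with probability at most $\varepsilon\le\mu/6$. If $M\le k/12$ and deterrence holds, at least $m/2$ nodes of uncrashed blocks are slashed. By the simulation in Lemma 3, the expected number of such nodes is at most $\varepsilon N$. Markov's inequality gives
$$\Pr[M\le k/12]\le\varepsilon+2\varepsilon/\mu\le\tfrac12 .$$
Thus $\mathbb E[M]\ge k/24$. The first claim of Lemma 3 does not use accountability, so half of the bound follows. ∎

## C Proof of Theorem 5

**Lemma 5.** *Suppose the nonnegative numbers $q,q_i,b_i$ satisfy $q_i\le\min(q,Q_\nu(b_i))$, $\sum_iq_i\ge m_fq$ and $\sum_ib_i\le p_0$. Then $q\le Q_\nu(p_0/m_f)$.*

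*Proof.* Write the numerator and denominator of $Q_\nu$ as integrals of $\nu x^{\nu-1}$, and multiply both by $(p_s+b)^{1-\nu}$. For $b>0$, this gives
$$\frac{Q_\nu(b)}b=\frac{\displaystyle\int_0^1\Big(\frac{p_s+b}{p_s+xb}\Big)^{1-\nu}dx}{\displaystyle\int_{p_w}^{p_s}\Big(\frac{p_s+b}{x+b}\Big)^{1-\nu}dx}.$$
The upper integrand is nondecreasing in $b$, and the lower one is nonincreasing. So $Q_\nu(b)/b$ is positive and nondecreasing. In particular, $Q_\nu$ is a continuous increasing bijection of $[0,\infty)$.

Assume $q>0$, and let $Q_\nu(b^*)=q$. For $b\le b^*$ we have $Q_\nu(b)\le qb/b^*$, and for $b\ge b^*$ we have $q\le qb/b^*$. Hence $q_i\le qb_i/b^*$ for all $i$. Summing gives $m_fq\le qp_0/b^*$, that is, $b^*\le p_0/m_f$. ∎

*Proof of Theorem 5.* For a feasible point of (1), apply Lemma 5 with $q=\sum_Sx_S$ and $q_i=\sum_{S\ni i}x_S$. This bounds the value of the program by $Q_\nu(p_0/m_f)$. The bound is attained by giving $p_0/m_f$ to each node of one set $S$ and taking $x_S=Q_\nu(p_0/m_f)$. This choice is feasible, since $Q_\nu(p_0/m_f)<Q_\nu(p_s-p_w)=1$.

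Now fix a Nash equilibrium for the protocol of Section 3. Let $q_i$ be the probability that rational node $i$ is slashed. Slashing happens only on failure, so $q_i\le q$. A failure slashes at least $m_f$ rational nodes, so $\sum_iq_i\ge m_fq$.

Node $i$ can reject its bribe, sign nothing, and post its own clue in round 2. Whatever the others do, it is then not slashed, and its final wealth is at least $p_s$. In the equilibrium, its final wealth is at most $p_w+b_i$ if it is slashed, and at most $p_s+p_w-\phi+b_i$ otherwise. Therefore
$$q_i(p_w+b_i)^\nu+(1-q_i)(p_s+p_w-\phi+b_i)^\nu\ \ge\ p_s^\nu .$$
For $\phi=p_w$, this says $q_i\le Q_\nu(b_i)$, and part 1 follows from Lemma 5. For $\nu=1$, it says $q_i(p_s-\phi)\le b_i+p_w-\phi$. Summing over the $N-f$ rational nodes gives part 2. ∎
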